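\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{One Swap and One Squeeze:\\ Short Proofs for Solidarity and Actuarial Fairness\\ under Externalities of Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that low risk and high risk players share a cost that is strictly submodular, and that high risk players add more to it. Donahue and Barocas (2021) showed how such a cost changes the meaning of solidarity and of actuarial fairness. We give short, self-contained proofs of their results, with no added hypotheses.

First, we treat solidarity. An even split is stable against every defecting group as soon as it is stable against the group of all low risk players. We prove this by swapping one player in the cheapest pool and applying submodularity once. The same swap gives the stability of max-subsidy pricing. Next, we treat actuarial fairness, where costs are also assumed to be continuous in risk and riskless players are assumed to cost nothing. Under efficient and stable pricing, a group's price cannot be strictly increasing in its partners' risk as that risk rises from zero. We prove this with one two-sided inequality, which needs no cases and removes the original assumptions that prices have a derivative and a limit.
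\end{abstract}

\section{Introduction}

Picture an insurer that has been told to charge all of its drivers the same premium. It worries that some of them will set up a cheaper pool elsewhere. The safe drivers are the obvious suspects. But large pools are cheaper to insure, so the defectors might do better by bringing some risky drivers along. Which groups does the insurer need to check? And if it could set prices freely, could it keep the pool together while rewarding each group whenever the other becomes safer?

Donahue and Barocas \cite{DB} answered both questions for two risk types and a strictly submodular cost. They state their findings as six lemmas, with one central result on each side of the fairness debate:
\begin{itemize}
\item \textbf{Solidarity} \cite[Lemma 2]{DB}. If an even split among all players is cheaper than an even split among just the low risk players, then no group wants to leave.
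\item \textbf{Actuarial fairness} \cite[Lemma 6]{DB}. Suppose that costs are continuous in risk, that riskless players cost nothing, and that the high risk price converges as its risk tends to zero. Then efficient and stable pricing cannot give the low risk price a positive derivative in that risk on an interval starting at zero.
\end{itemize}

This paper gives simpler proofs of both, as Theorems~\ref{thm:even} and~\ref{thm:aligned}. We also prove the other four lemmas, and none of our proofs relies on a cited result.

In Section~\ref{sec:solidarity}, we study solidarity. The original proof tracks the even-split price across all pools. It uses one telescoping sum to show that the price falls with the number of low risk players. It uses another to show that, below a threshold, the price falls with the number of high risk players. It then combines these facts in three cases. We look only at a cheapest pool, and a single line of inequalities shows that it consists either of the low risk players or of everybody.

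In Section~\ref{sec:actuarial}, we study actuarial fairness. The original proof assumes that a limiting price exists and gives separate arguments according to its sign. We place the low risk price between two bounds that meet at zero risk, so that the existence and the value of the limit come for free.

\section{Motivating literature}

\subsection{Fairness and stability in insurance pools}

The model, the pricing schemes and the statements that we reprove are all due to Donahue and Barocas \cite{DB}, who also review the debate between solidarity and actuarial fairness. Recent work has moved to richer models. Blier-Wong and Lauzier \cite{BL} study pools in which incumbents never lose from a new entrant. Blier-Wong, Lauzier and Tsanakas \cite{BLT}, who name \cite{DB} as their closest predecessor, compute the subsidy or price adjustment needed to make a prescribed fair price stable. We are not aware of a published simplification of the proofs in \cite{DB}.

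\subsection{Game theory}

Our ingredients are classical. Under equal sharing, all players rank coalitions in the same way, so stability is governed by the coalition with the best average. This observation is due to Farrell and Scotchmer \cite{FS}, who also study how equal sharing sorts players by ability.

Applying submodularity to the union and intersection of coalitions with the best average is the idea behind the algorithms of Fujishige \cite{Fuj} and of Dutta and Ray \cite{DR}; see \cite{Ots} for an account of both. This is the closest precedent for our swap argument. One could obtain the even-split result from that theory in three steps: prove that cheapest pools are closed under union, deduce by symmetry that the largest one is a union of risk types, and rule out the high risk type by an exchange. Our simplification is to apply submodularity directly to a pool and its exchanged copy, which replaces all three steps with one.

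The bounds in Section~\ref{sec:actuarial} are Faulhaber's incremental cost and stand-alone cost tests \cite{Fau}. What we add is the observation that they meet at zero risk, and that this alone gives the impossibility result. Finally, the submodularity of a concave function of a sum of nonnegative weights (Lemma~\ref{lem:submod}) is standard; see, for example, Shapley \cite{Sha}.

\section{Externalities of size}

A cost function $g$ assigns a real number to each set of players, with $g(\emptyset)=0$. It is \emph{strictly submodular} if
\[
g(S)+g(T)>g(S\cup T)+g(S\cap T)
\]
whenever neither of $S,T$ contains the other. (For nested sets the two sides are identical.)

The running example is the \emph{insolvency-based premium} used in \cite{DB}. Player $i$ independently loses an amount $V>0$ with probability $r_i\in(0,1/2)$. The insurer collects the expected loss plus $b_p>0$ standard deviations:
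\begin{equation}\label{eq:ins}
g(S)=V\Big(\sum_{i\in S}r_i+b_p\sqrt{w(S)}\Big),\qquad w(S)=\sum_{i\in S}r_i(1-r_i).
\end{equation}

\begin{lemma}[{\cite[Lemma 1]{DB}}]\label{lem:submod}
The cost function \eqref{eq:ins} is strictly submodular.
\end{lemma}

Appendix~\ref{app} contains the proof. We need this lemma only to apply the general results to insurance.

\section{Motivating example}\label{sec:example}

We borrow the population of \cite[Section 4]{DB}. There are 500 players of each type, with $V=\$1{,}000$, $b_p=2$ and low risk $r_L=2\%$. By themselves, the low risk players pay \$32.52 each. An even split among all players costs \$31.88 each if the high risk is $r_H=2.5\%$, and \$40.77 each if $r_H=4\%$. A nonempty pool can have any of 251{,}000 compositions, but we will see that only these two can be cheapest. The even split is therefore stable in the first case and unstable in the second.

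Now allow the two types to pay different prices. The low risk players leave if they pay more than \$32.52. If they pay too little, the high risk players must cover the difference, and they leave instead. Table~\ref{tab:window} shows the resulting window, which closes at its top end as $r_H$ tends to zero. A price that starts at the top of the window has no room to rise.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Partners' risk $r_H$} & 4\% & 2.5\% & 0.1\% & 0.001\% \\ \hline
\textbf{Highest price} & \$32.52 & \$32.52 & \$32.52 & \$32.52 \\ \hline
\textbf{Lowest price} & \$24.01 & \$24.79 & \$30.01 & \$32.24 \\ \hline
\end{tabular}
\caption{Prices for a player of risk 2\% at which neither type prefers its own pool. The last two columns let $r_H$ fall below $r_L$, as in Section~\ref{sec:actuarial}.}
\label{tab:window}
\end{table}

\section{Model and assumptions}

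\subsection{Model and terminology}

The population $N$ consists of a set $L$ of $N_L\ge1$ players with risk $r_L$ and a set $H$ of $N_H\ge1$ players with risk $r_H>r_L$. A \emph{pool} is a nonempty subset of $N$, and $N$ itself is the \emph{grand coalition}. A pool with $n_L$ low risk and $n_H$ high risk members has cost $g(n_L,n_H)$.

A pricing scheme charges these members $f_L$ and $f_H$ each. It is \emph{efficient} if $n_Lf_L+n_Hf_H=g(n_L,n_H)$. In particular, a pool of a single type splits its cost evenly. The grand coalition is \emph{core-stable} if there is no pool in which every member pays strictly less than in $N$.

\subsection{Technical assumptions}

Each result says which of the following assumptions it uses.
\begin{itemize}
\item[(A1)] The cost function is strictly submodular.
\item[(A2)] Replacing a member of a pool with an outsider who is no riskier does not raise the pool's cost.
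\item[(A3)] The cost of a pool is continuous in the risks, including at zero, and players of zero risk add nothing to it.
\end{itemize}
All three belong to the general model of \cite[Section 5.1]{DB}. There, (A2) holds because players of one type are interchangeable and a low risk player adds less cost than a high risk player. When risks vary, (A1) refers to positive risks, since it cannot hold for a player who adds nothing.

The insurance cost \eqref{eq:ins} satisfies (A1) by Lemma~\ref{lem:submod}. It satisfies (A2) because $r$ and $r(1-r)$ increase on $[0,1/2)$, and (A3) by inspection.

\section{Solidarity under externalities of size}\label{sec:solidarity}

We first prove the even-split result. We then reuse the argument for max-subsidy pricing, and finally specialize to insurance.

\subsection{Even-split price}

\begin{definition}
Under \emph{even-split pricing}, each member of a pool $S$ pays $g(S)/|S|$. A pool is \emph{cheapest} if it minimizes this price among all pools.
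\end{definition}

A cheapest pool exists because there are finitely many pools. By definition, the grand coalition is core-stable under even-split pricing exactly when it is cheapest.

\begin{lemma}[The swap]\label{lem:swap}
In any finite population satisfying (A1) and (A2), every player outside a cheapest pool is strictly riskier than every player inside it.
\end{lemma}

\begin{proof}
Let $S$ be a cheapest pool and $q$ its price, so that $g(U)\ge q|U|$ for every set $U$, including the empty set. Suppose some outsider is no riskier than some member, and swap the two to obtain a pool $T$. Neither of $S,T$ contains the other. Using (A2), then (A1), then the choice of $q$, we get
\begin{equation}\label{eq:swap}
2g(S)\ge g(S)+g(T)>g(S\cup T)+g(S\cap T)\ge q(|S|+1)+q(|S|-1)=2g(S),
\end{equation}
a contradiction.
\end{proof}

\begin{theorem}[{cf.\ \cite[Lemma 2]{DB}}]\label{thm:even}
Assume (A1) and (A2). Under even-split pricing, the grand coalition is core-stable if and only if
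\begin{equation}\label{eq:test}
\frac{g(N_L,N_H)}{N_L+N_H}\le\frac{g(N_L,0)}{N_L}.
\end{equation}
If the inequality is strict, every other pool has a strictly higher price than the grand coalition.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:swap}, a cheapest pool other than $N$ has only low risk members and only high risk outsiders, so it is $L$. Inequality \eqref{eq:test} compares the prices of these two candidates.
\end{proof}

The theorem also settles the case of a tie. Corollary 1 of \cite{DB} asserts instability whenever the strict form of \eqref{eq:test} fails. At equality, however, nobody gains by leaving, so that corollary needs the reverse inequality to be strict.

Lemma~\ref{lem:swap} does not use the number of risk types. With $k$ types satisfying (A1) and (A2), it shows that every cheapest pool has the form $\{i:r_i\le t\}$, so $k-1$ comparisons decide stability.

\subsection{Max-subsidy}

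When an even split is unstable, one can still give all of the savings from mixing to the high risk players.

\begin{definition}
Under \emph{max-subsidy pricing}, the types that are present in a pool pay
\[
f_L=\frac{g(n_L,0)}{n_L},\qquad f_H=\frac{g(n_L,n_H)-g(n_L,0)}{n_H}.
\]
\end{definition}

\begin{lemma}[{\cite[Lemmas 3 and 4, Corollary 2]{DB}}]\label{lem:max}
Assume (A1) and (A2). Max-subsidy pricing has the following properties.
\begin{enumerate}
\item The price $f_L$ is strictly decreasing in $n_L$ and constant in $n_H$. The price $f_H$ is strictly decreasing in both.
\item The grand coalition is core-stable.
\item If another efficient scheme charges the high risk members of a mixed pool less than $f_H$, then the low risk members strictly gain by leaving together.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app}, applies Lemma~\ref{lem:swap} to populations of a single type, where a cheapest pool can have no outsiders at all.

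\subsection{Implication for insurance application}

Write $R_L=r_L(1-r_L)$ and $R_H=r_H(1-r_H)$. For the cost \eqref{eq:ins}, Theorem~\ref{thm:even} says that a uniform premium is core-stable exactly when
\[
\frac{N_H}{N_L+N_H}\,(r_H-r_L)\le b_p\left(\sqrt{\frac{R_L}{N_L}}-\frac{\sqrt{N_LR_L+N_HR_H}}{N_L+N_H}\right).
\]
This is a rearrangement of the condition in \cite[Section 6.3]{DB}. Per unit insured, the left side is the extra expected loss that a low risk player takes on, and the right side is her saving on the safety margin. By continuity, a tie occurs in the example of Section~\ref{sec:example} for some $r_H$ between 2.5\% and 4\%.

\section{Actuarial fairness under externalities of size}\label{sec:actuarial}

We now fix $n_L,n_H\ge1$ and vary the risks $x=r_L$ and $y=r_H$. They range over $[0,\infty)$ in the general model and over $[0,1/2)$ in the insurance model. As in the corresponding proofs in \cite{DB}, we allow $y$ to fall below $x$ while the groups keep their names.

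Let $G(x,y)$ be the cost of the pool, and let $F_L=n_Lf_L$ and $F_H=n_Hf_H$ be the totals paid by the two groups. By (A3), the groups would pay $G(x,0)$ and $G(0,y)$ in separate pools, and $G(0,0)=0$.

\subsection{Impossibility results}

We begin with independence. The proof condenses the one in \cite{DB} and uses the same four pairs of risks.

\begin{lemma}[{\cite[Lemma 5]{DB}}]\label{lem:indep}
Assume (A1) and (A3). No scheme that is efficient at all risks has both $f_L$ independent of $y$ and $f_H$ independent of $x$.
\end{lemma}

\begin{proof}
Otherwise $G(x,y)=F_L(x)+F_H(y)$, and so $G(x,0)+G(0,y)=G(x,y)+G(0,0)=G(x,y)$. For $0<x<y$, this contradicts (A1) applied to the two groups.
\end{proof}

Next, we turn to the central impossibility result.

\begin{theorem}[{The squeeze; cf.\ \cite[Lemma 6]{DB}}]\label{thm:aligned}
Assume (A3), and fix a risk $x$ and a risk $r>0$. No pricing scheme has all three of the following properties on the interval $0<y\le r$.
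\begin{enumerate}
\item Efficiency: $F_L(x,y)+F_H(x,y)=G(x,y)$.
\item Aligned incentives: $f_L(x,y)$ is strictly increasing in $y$.
\item Stability: $F_L(x,y)\le G(x,0)$ and $F_H(x,y)\le G(0,y)$.
\end{enumerate}
In fact, properties 1 and 3 force $F_L(x,y)\to G(x,0)$ as $y\downarrow0$. The same statements hold with the two groups exchanged.
\end{theorem}

\begin{proof}
Properties 1 and 3 give
\[
G(x,y)-G(0,y)\le F_L(x,y)\le G(x,0).
\]
As $y\downarrow0$, the left side tends to $G(x,0)$ by (A3), and hence so does $F_L(x,y)$. A strictly increasing function with this limit would exceed $G(x,0)$, violating the upper bound. The argument is symmetric in the two groups.
\end{proof}

This contains \cite[Lemma 6]{DB}. The positive derivative assumed there implies property 2. The requirement that both groups benefit from pooling implies property 3, whether the benefit is read as weak or strict. The assumption that $f_H$ has a limit is not needed.

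Ruling out a strictly increasing price does not yet show that anybody strictly prefers riskier partners. The limit in Theorem~\ref{thm:aligned} supplies this last step.

\begin{corollary}\label{cor:anti}
Assume (A1) and (A3), and let a scheme be efficient and stable at all positive risks. At any $x,y>0$, at least one group would pay strictly more if the other group's risk were lowered to any sufficiently small positive value.
\end{corollary}

\begin{proof}
By efficiency and (A1), $F_L(x,y)+F_H(x,y)<G(x,0)+G(0,y)$, so some group pays strictly less than its stand-alone cost. By Theorem~\ref{thm:aligned}, its payment tends to that cost as the other group's risk tends to zero.
\end{proof}

We cannot replace ``at least one group'' with ``both groups'': the max-subsidy price $f_L$ does not depend on $y$.

\subsection{Implication for insurance application}

One might suspect that these incentives come only from letting the high risk group become the safer one. For insolvency-based premiums, a conflict remains even when the order of the risks is kept.

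\begin{corollary}\label{cor:ordered}
For the cost \eqref{eq:ins} on the region $0<x<y<1/2$, no efficient and stable scheme has both $f_L$ nondecreasing in $y$ and $f_H$ nondecreasing in $x$.
\end{corollary}

Appendix~\ref{app} derives this from Theorem~\ref{thm:aligned} by sending the lower risk to zero.

\section{Conclusion}

The two central results of Donahue and Barocas each rest on one line of inequalities. With a strictly submodular cost ordered by risk, a cheapest pool cannot leave out anyone who is as safe as one of its members. For two types, this leaves two candidates. With a continuous cost to which riskless players add nothing, efficiency and stability push a group's payment to its stand-alone cost as its partners' risk vanishes. The short proofs also separate the roles of the assumptions: the first argument does not need two types, and the second needs neither submodularity nor any regularity of prices.

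\appendix

\section{Proofs}\label{app}

Theorems~\ref{thm:even} and~\ref{thm:aligned} do not depend on anything in this appendix.

\begin{proof}[Proof of Lemma~\ref{lem:submod}]
For $\beta>0$, the function
\begin{equation}\label{eq:D}
D_\beta(t)=\sqrt{t+\beta}-\sqrt{t}=\frac{\beta}{\sqrt{t+\beta}+\sqrt{t}}
\end{equation}
is strictly decreasing on $t\ge0$. If neither of $S,T$ contains the other, then $\beta=w(S\setminus T)>0$ and $w(S\cap T)<w(T)$. Hence
\[
\sqrt{w(S)}-\sqrt{w(S\cap T)}=D_\beta(w(S\cap T))>D_\beta(w(T))=\sqrt{w(S\cup T)}-\sqrt{w(T)}.
\]
The expected losses contribute equally to both sides of the submodular inequality, and $Vb_p>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $A$ be a set of $n_L$ low risk players and $B$ a set of $n_H$ high risk players.

(1) By Lemma~\ref{lem:swap}, a population of a single type is its own unique cheapest pool. Applied to $A$ with cost $g$, this shows that $f_L$ is strictly lower at $n_L$ than at any smaller positive size. Applied to $B$ with cost $U\mapsto g(A\cup U)-g(A)$, which vanishes on the empty set and inherits (A1) and (A2), it shows the same for $f_H$ and $n_H$. Next, for nonempty $B$ and a low risk player $i\notin A$, applying (A1) to $A\cup B$ and $A\cup\{i\}$ gives
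\[
g(n_L,n_H)-g(n_L,0)>g(n_L+1,n_H)-g(n_L+1,0).
\]
So $f_H$ is strictly decreasing in $n_L$. The formula for $f_L$ does not involve $n_H$.

(2) By (1), every player's price attains its minimum in the grand coalition.

(3) By efficiency, the low risk members would pay more than $g(n_L,0)$ in total. They share this total equally, so each pays more than in the pool $A$.
\end{proof}

\noindent\textbf{Costs that are only weakly submodular.} The stability conclusions of Section~\ref{sec:solidarity} survive if (A1) is weakened to allow equality. In Lemma~\ref{lem:swap}, take $S$ to be a cheapest pool of maximum size. Then $S\cup T$ is not cheapest, so the third inequality in \eqref{eq:swap} is strict even if the second is not. The lemma therefore holds for this $S$. This gives the criterion \eqref{eq:test}, and it gives Lemma~\ref{lem:max} with ``nonincreasing'' in place of ``strictly decreasing.''

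\begin{proof}[Proof of Corollary~\ref{cor:ordered}]
Fix $y$ and apply Theorem~\ref{thm:aligned}, with the groups exchanged, on $0<x\le y/2$. It gives $F_H(x,y)\to G(0,y)$ as $x\downarrow0$. If $f_H$ is nondecreasing in $x$, stability then forces $F_H(x,y)=G(0,y)$ for all $0<x<y$. By efficiency,
\[
F_L(x,y)=G(x,y)-G(0,y)=V\big(n_Lx+b_p\,D_\beta(n_H\,y(1-y))\big),\qquad \beta=n_L\,x(1-x)>0.
\]
By \eqref{eq:D}, this is strictly decreasing in $y$ on $(x,1/2)$.
\end{proof}

\end{document}
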